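# A Short Proof of Exactness for the Channelwise Lifting of Vectorial Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strekalovskiy, Chambolle, and Cremers showed that their convex relaxation of vectorial energies agrees with the original energy on subgraph functions. We give a short, self-contained proof. It applies to *BV* maps with values in a box and to real-valued lower semicontinuous data terms that are bounded below. The regularizer is nonnegative, lower semicontinuous, convex in the gradient, of at least linear growth, and locally bounded at zero gradient. These hypotheses include the original ones. We write down a dual field that is almost optimal at a single point, and then glue such fields with cut-off functions. No covering argument, regularization of the integrands, selection theorem, or lower semicontinuity theorem for the energy is needed.

**Key words.** convex relaxation, functional lifting, coupled regularization, bounded variation

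**AMS subject classifications.** 49M29, 49J45, 68U10

## 1. Introduction

**1.1. Channelwise lifting.** Many models in imaging ask for a map $u:\Omega\to[a,b]^k$ minimizing

$$\int_\Omega f(x,\nabla u)\,dx+\int_\Omega g(x,u)\,dx,$$

with a convex regularizer $f$ and a possibly nonconvex data term $g$. For $k=1$, such an energy can be written as a supremum of fluxes through the graph of $u$ [1, 7]. Strekalovskiy, Chambolle, and Cremers [11] extended this construction to coupled vectorial regularizers, using one graph per channel. Their main theoretical result is that the relaxation is *exact*: on subgraph functions it returns the original energy. This is [11, Proposition 2.1], which they deduce from two stronger statements, [11, Lemmas 2.2 and 2.3].

**1.2. Earlier proofs.** The proof in [11] is the only one of the full statement known to us. The data term, also studied in [12], is treated by covering $\Omega$ with balls on which $u$ is nearly constant in the mean. For the regularizer, $f$ is made Lipschitz in the gradient, regularized in $x$, convexified again, and smoothed. A lower semicontinuity theorem on *BV* is then invoked for mollifications of $u$. Finally, the dual field is mollified and rescaled to restore the constraint.

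Related liftings have been treated by other means. Vogt, Haase, Bednarski, and Lellmann [13] obtain exactness of a measure-valued lifting from a representation theorem of Rockafellar [9] and Perkkiö [6]. The proof of that theorem in [6] uses an interchange rule for normal integrands, Lusin's theorem, and Michael's selection theorem. Bostelmann, Saier, and Lellmann [3] treat a Young measure lifting of $C^1$ maps by Whitney extension.

The tools used below are classical. Lemma 2.5 is an elementary case of the principle of Bouchitté and Valadier [4] that supremum and integral commute for families stable under partitions of unity. This is the closest antecedent of our argument. Lemma 2.3 is the quadratic penalization of Moreau and Yosida. Local minorants as in Lemma 2.4 are a standard device of lower semicontinuity theory; see [5, 10]. We prove all three lemmas here.

**1.3. Contributions.** Our point is that these three facts suffice.

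- One explicit field, (2.7), handles the data term and the regularizer together, including the singular part of $Du$. It is smooth and admissible from the start, and it is evaluated at one point only, so no error estimates arise.
- We recover Proposition 2.1 and Lemmas 2.2 and 2.3 of [11] under the weaker hypotheses (F) and (G) below. Neither the *BV* chain rule nor the structure of the jump set is used.

For completeness we also prove the existence result [11, Theorem 2.4], by the same direct method as there.

## 2. Convex relaxation

**2.1. Framework.** Let $\Omega\subset\mathbb R^d$ be bounded and open, let $\Gamma=[a,b]$, and let $k\ge1$. For $p,q\in\mathbb R^{d\times k}$ with columns $p_i,q_i$, write $q:p=\sum_i q_i\cdot p_i$. We assume the following throughout.

**(F)** The function $f:\Omega\times\mathbb R^{d\times k}\to[0,+\infty]$ is lower semicontinuous (l.s.c.) and convex in $p$. Moreover, $f(\cdot,0)$ is locally bounded, and $f(x,p)\ge c|p|-C$ for some $c,C>0$.

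**(G)** The function $g:\Omega\times\Gamma^k\to\mathbb R$ is l.s.c. and bounded below.

In [11, section 2.4], $f$ is in addition continuous with $f(x,0)=0$, and $g$ is bounded.

For $u\in BV(\Omega;\Gamma^k)$, write the Lebesgue decomposition of its derivative as $Du=\nabla u\,dx+\nu\,|D^su|$. The energy is

$$E(u)=\int_\Omega \big(f(x,\nabla u)+g(x,u)\big)\,dx+\int_\Omega f_\infty(x,\nu)\,d|D^su|,$$

where $f_\infty(x,p)=\lim_{r\to\infty}f(x,rp)/r$. Let $\mathbf 1_{u_i}$ be the indicator of $\{(x,t)\mid t<u_i(x)\}$, and put $\mathbf 1_u=(\mathbf 1_{u_1},\dots,\mathbf 1_{u_k})$.

The relaxed variables form the set $\mathcal D$ of measurable $v:\Omega\times\mathbb R\to[0,1]^k$ such that $Dv$ is a finite measure, $v_i=1$ for $t<a$, and $v_i=0$ for $t>b$. Each $Dv_i$ is then carried by $\Omega\times\Gamma$, and its $t$-component has total mass $-|\Omega|$.

The dual variables form the set $\mathcal K$ of families of continuous fields $\phi_i=(\phi_i^x,\phi_i^t):\Omega\times\Gamma\to\mathbb R^d\times\mathbb R$, $1\le i\le k$, with

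$$\sum_{i=1}^k\big(\phi_i^x(x,t_i)\cdot p_i-\phi_i^t(x,t_i)\big)\le f(x,p)+g(x,t)\qquad\forall x\in\Omega,\ t\in\Gamma^k,\ p\in\mathbb R^{d\times k}. \tag{2.1}$$

This is [11, (2.5)] with the conjugate of $f$ written out. The relaxation is

$$\mathcal E(v)=\sup_{\phi\in\mathcal K\cap C^1}\langle\phi,Dv\rangle,\qquad \langle\phi,Dv\rangle=\sum_{i=1}^k\int_{\Omega\times\Gamma}\phi_i\cdot dDv_i. \tag{2.2}$$

Here $C^1$ fields are restrictions of $C^1$ fields on $\Omega\times\mathbb R$, and only fields with each $\phi_i$ integrable against $|Dv_i|$ are counted.

Adding a constant $m$ to $g$ and subtracting $m/k$ from each $\phi_i^t$ raises both $E$ and $\mathcal E$ by $m|\Omega|$. We may therefore assume $g\ge0$, so that $0\in\mathcal K$. A *cut-off* is a function $\eta\in C_c^\infty(\Omega;[0,1])$. Since (2.1) is a convex condition at each $x$,

$$\eta\phi+(1-\eta)\psi\in\mathcal K\qquad\text{for all }\phi,\psi\in\mathcal K\text{ and all cut-offs }\eta. \tag{2.3}$$

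Take $\psi=0$ and let $\eta\uparrow1$. By dominated convergence, it suffices in (2.2) to use fields with compact support in $\Omega\times\Gamma$. The same is true of the supremum over all of $\mathcal K$.

**2.2. Exactness.** We prove the following.

**Theorem 2.1.** *Assume* (F) *and* (G). *For every $u\in BV(\Omega;\Gamma^k)$ one has $\mathbf 1_u\in\mathcal D$ and*

$$\mathcal E(\mathbf 1_u)=E(u),$$

*whether or not $E(u)$ is finite. The identity remains true if $\mathcal K\cap C^1$ is replaced by $\mathcal K$ in* (2.2).

The case $u\in W^{1,1}$ is [11, Proposition 2.1], and the case $g=0$ is [11, Lemma 2.3].

**2.2.1. The upper bound.** Extend $u$ outside $\Omega$ by a constant in $\Gamma^k$. Let $u^\varepsilon=\rho_\varepsilon*u$ be a standard mollification, which again has values in $\Gamma^k$. The next lemma is a form of the usual flux formula [1].

**Lemma 2.2.** *One has $\mathbf 1_u\in\mathcal D$. For every continuous $\phi$ with compact support,*

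$$\begin{aligned}\langle\phi,D\mathbf 1_u\rangle={}&\int_\Omega\sum_i\big(\phi_i^x(x,u_i)\cdot\nabla u_i-\phi_i^t(x,u_i)\big)\,dx\\&+\lim_{\varepsilon\to0}\int_\Omega\int_{\mathbb R^d}\rho_\varepsilon(x-y)\sum_i\phi_i^x\big(y,u_i^\varepsilon(x)\big)\cdot\nu_i(y)\,dx\,d|D^su|(y).\end{aligned} \tag{2.4}$$

*Proof.* The divergence theorem on the smooth subgraphs gives

$$\langle\phi,D\mathbf 1_{u^\varepsilon}\rangle=\int_\Omega\sum_i\big(\phi_i^x(x,u_i^\varepsilon)\cdot\nabla u_i^\varepsilon-\phi_i^t(x,u_i^\varepsilon)\big)\,dx.$$

Hence, over any compact subset of $\Omega$, the mass of $D\mathbf 1_{u_i^\varepsilon}$ is at most $|Du_i|(\Omega)+|\Omega|$ for small $\varepsilon$. Since $\mathbf 1_{u^\varepsilon}\to\mathbf 1_u$ in $L^1_{\rm loc}$, it follows that $\mathbf 1_u\in\mathcal D$ and that the left-hand side tends to $\langle\phi,D\mathbf 1_u\rangle$.

On the right, insert $\nabla u^\varepsilon=\rho_\varepsilon*\nabla u+\rho_\varepsilon*D^su$, which holds on the support of $\phi$ for small $\varepsilon$. We have $u^\varepsilon\to u$ a.e. and $\rho_\varepsilon*\nabla u\to\nabla u$ in $L^1$. So the terms without $D^su$ tend to the first integral in (2.4). By Fubini's theorem, the remaining term is the double integral in (2.4) with $\phi_i^x(x,\cdot)$ in place of $\phi_i^x(y,\cdot)$. The difference tends to zero because $\phi$ is uniformly continuous. ∎

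Let $\phi\in\mathcal K$ have compact support. By (2.1), the first integrand in (2.4) is at most $f(x,\nabla u)+g(x,u)$. Next apply (2.1) at $y$ with $p=r\nu(y)$, divide by $r$, and let $r\to\infty$. This gives

$$\sum_i\phi_i^x(y,t_i)\cdot\nu_i(y)\le f_\infty(y,\nu(y))\qquad\forall t\in\Gamma^k,$$

which bounds the inner integral in (2.4). Therefore

$$\langle\phi,D\mathbf 1_u\rangle\le E(u). \tag{2.5}$$

**2.2.2. Minorants of the data term and the regularizer.** Fix $x_0\in\Omega$.

**Lemma 2.3.** *Let $s\in\Gamma^k$ and $\alpha<g(x_0,s)$. There is $M\ge0$ such that $\alpha-M|t-s|^2\le g(x,t)$ for all $t\in\Gamma^k$ and all $x$ in a neighborhood of $x_0$.*

*Proof.* Choose $r>0$ such that $g(x,t)>\alpha$ whenever $|x-x_0|<r$ and $|t-s|<r$. Since $g\ge0$, we can take $M=|\alpha|/r^2$. ∎

Let $\mathcal A(x_0)$ be the set of affine functions $\ell$ on $\mathbb R^{d\times k}$ such that $\ell\le f(x,\cdot)$ for all $x$ in some neighborhood of $x_0$.

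**Lemma 2.4.** *For every $p$ one has $\sup_{\ell\in\mathcal A(x_0)}\ell(p)=f(x_0,p)$.*

*Proof.* A proper l.s.c. convex function is the supremum of its affine minorants [8, Theorem 12.1]. It is thus enough to show that $\ell=(1-\varepsilon)\ell_0-\varepsilon$ lies in $\mathcal A(x_0)$ whenever $\ell_0\le f(x_0,\cdot)$ is affine and $0<\varepsilon<1$.

The function $F=f-\ell$ satisfies $F(x_0,\cdot)\ge\varepsilon(f(x_0,\cdot)+1)$. Choose $m>0$ with $F(x,0)\le m$ near $x_0$. By the growth of $f$, there is $R>0$ such that, at $x=x_0$,

$$F(x,p)>0\quad\text{for }|p|\le R,\qquad F(x,p)>m\quad\text{for }|p|=R.$$

Both inequalities persist for $x$ near $x_0$, because $F$ is l.s.c. and both sets of $p$ are compact. For such $x$ and $|p|>R$, convexity gives

$$m<F(x,Rp/|p|)\le\max\{F(x,0),F(x,p)\},$$

so $F(x,p)>m$. Hence $F(x,\cdot)>0$ everywhere. ∎

**2.2.3. Gluing.** The passage from points to integrals rests on the following observation; compare [4].

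**Lemma 2.5.** *Let $\mu$ be a finite positive Borel measure on $\Omega$. Suppose that $W\subset L^1(\mu)$ contains $\eta w+(1-\eta)w'$ for all $w,w'\in W$ and all cut-offs $\eta$. Then every sequence $(w_j)$ in $W$ satisfies*

$$\int_\Omega\sup_j w_j\,d\mu\le\sup_{w\in W}\int_\Omega w\,d\mu.$$

*Proof.* Passing to the closure preserves the hypothesis and the right-hand side, so assume that $W$ is closed. Let $w,w'\in W$. By regularity of $\mu$, some sequence of cut-offs converges $\mu$-a.e. to the indicator of $\{w>w'\}$. Dominated convergence gives $\max\{w,w'\}\in W$. Thus $\max\{w_1,\dots,w_n\}\in W$ for all $n$, and monotone convergence finishes the proof. ∎

**2.2.4. Proof of Theorem 2.1.** By (2.5), it remains to show that $\mathcal E(\mathbf 1_u)\ge E(u)$.

Fix everywhere defined Borel representatives of $u$, $\nabla u$, and $\nu$, with $u$ taking values in $\Gamma^k$. Let $S$ be a Lebesgue-null Borel set carrying $D^su$, and put $\mu=dx+|D^su|$. Let $\mathcal T$ consist of the compactly supported $\phi\in\mathcal K\cap C^1$ whose components $\phi_i^x$ do not depend on $t$. For $\phi\in\mathcal T$, define

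$$w_\phi(x)=\begin{cases}\phi^x(x):\nabla u-\sum_i\phi_i^t(x,u_i),&x\notin S,\\ \phi^x(x):\nu,&x\in S,\end{cases}\qquad e(x)=\begin{cases}f(x,\nabla u)+g(x,u),&x\notin S,\\ f_\infty(x,\nu),&x\in S.\end{cases}$$

Then $E(u)=\int e\,d\mu$, and (2.4) reads $\langle\phi,D\mathbf 1_u\rangle=\int w_\phi\,d\mu$. We claim that

$$\sup_{\phi\in\mathcal T}w_\phi(x_0)\ge e(x_0)\qquad\text{for every }x_0\in\Omega. \tag{2.6}$$

Put $s=u(x_0)$. Take any $\alpha<g(x_0,s)$, with $M$ as in Lemma 2.3, and any $\ell\in\mathcal A(x_0)$, written as $\ell(p)=q:p+\ell(0)$. Let $\eta$ be a cut-off with $\eta(x_0)=1$, supported where both minorants are valid. Define

$$\phi_i(x,t_i)=\eta(x)\Big(q_i,\ \ M(t_i-s_i)^2-\frac{\ell(0)+\alpha}{k}\Big). \tag{2.7}$$

For this field, the left-hand side of (2.1) equals

$$\eta(x)\big(\ell(p)+\alpha-M|t-s|^2\big)\le\eta(x)\big(f(x,p)+g(x,t)\big)\le f(x,p)+g(x,t).$$

Hence $\phi\in\mathcal T$.

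If $x_0\notin S$, then $w_\phi(x_0)=\ell(\nabla u(x_0))+\alpha$. Taking the supremum over $\ell$ and $\alpha$ gives (2.6), by Lemma 2.4. If $x_0\in S$, then for every $r>0$,

$$w_\phi(x_0)=q:\nu(x_0)\ge\frac{\ell(r\nu(x_0))-f(x_0,0)}{r}.$$

Taking the supremum over $\ell$ and then letting $r\to\infty$ gives (2.6) again.

As a subset of the separable space $C_0(\Omega\times\Gamma;\mathbb R^{(d+1)k})$, the set $\mathcal T$ contains a sequence $(\phi^j)$ that is dense in it for the uniform norm. For fixed $x$, the value $w_\phi(x)$ is continuous in $\phi$ for that norm. So (2.6) gives $\sup_j w_{\phi^j}\ge e$ everywhere. By (2.3), the set $W=\{w_\phi\mid\phi\in\mathcal T\}$ satisfies the hypothesis of Lemma 2.5. Therefore

$$E(u)\le\int_\Omega\sup_j w_{\phi^j}\,d\mu\le\sup_{\phi\in\mathcal T}\int_\Omega w_\phi\,d\mu\le\mathcal E(\mathbf 1_u).\qquad∎$$

The same argument gives [11, Lemma 2.2], where $u$ need not have a derivative.

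**Corollary 2.6.** *Assume* (G), *and let $u:\Omega\to\Gamma^k$ be measurable. Then*

$$\int_\Omega g(x,u)\,dx=\sup_\gamma\Big(-\int_\Omega\sum_i\gamma_i(x,u_i)\,dx\Big).$$

*The supremum is over all $\gamma_1,\dots,\gamma_k\in C^0(\Omega\times\Gamma)$ with $-\sum_i\gamma_i(x,t_i)\le g(x,t)$ on $\Omega\times\Gamma^k$ for which the integral exists.*

*Proof.* The inequality "$\ge$" follows from the constraint. For the converse, repeat section 2.2.4 with $\mu=dx$, $S=\emptyset$, and $e=g(x,u)$. Use the compactly supported fields $\phi_i=(0,\gamma_i)$ satisfying this constraint, with $w_\phi=-\sum_i\gamma_i(x,u_i)$. The fields (2.7) with $\ell=0$ give (2.6), and the final step is unchanged. ∎

**2.3. Existence of minimizers.** Here we spell out the argument of [11, Theorem 2.4].

**Theorem 2.7.** *Under* (F) *and* (G), *the functional $\mathcal E$ attains its minimum on $\mathcal D$.*

*Proof.* We may assume $\mathcal E\not\equiv+\infty$. Let $\xi_i\in C_c^1(\Omega\times\mathbb R;\mathbb R^{d+1})$ satisfy $|\xi_i|\le1$, and put $\phi_i=\frac1k\big(c\,\xi_i+(0,c+C)\big)$. The left-hand side of (2.1) is then at most $c|p|-C$, so $\phi\in\mathcal K$. Taking the supremum over $\xi$ gives

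$$\mathcal E(v)\ge\frac ck\sum_i|Dv_i|(\Omega\times\mathbb R)-(c+C)|\Omega|.$$

A uniformly bounded sequence with bounded total variations has a subsequence converging in $L^1_{\rm loc}$, and the limit has finite total variation [2, Theorem 3.23]. Thus some minimizing sequence converges in $L^1_{\rm loc}$ to an element of $\mathcal D$.

By section 2.1, $\mathcal E$ is a supremum of maps $v\mapsto-\sum_i\int v_i\operatorname{div}\phi_i$, where the $\phi_i$ are extended to fields in $C^1_c(\Omega\times\mathbb R)$. Each of these maps is continuous in $L^1_{\rm loc}$, so the limit is a minimizer. ∎

## 3. Special cases

**3.1. Admissible regularizers.** Condition (F) holds for total variation and Huber total variation, with any positive weight and any norm on $\mathbb R^{d\times k}$. It also holds for the Lipschitz constraints of [11, sections 3.1.3 and 3.7], where $f$ is zero on a closed ball of some norm and $+\infty$ outside. Theorem 2.1 covers these constraints directly, although their integrands are not continuous.

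**3.2. The growth condition.** With $C^1$ fields in (2.2), the growth condition cannot simply be dropped. Let $d\ge2$, and let $n$ be a continuous unit vector field on $\Omega$ that is not $C^1$ on any nonempty open set. Take $g=0$ and $f(x,p)=\max\{n(x)\cdot p_1,0\}$.

Then (2.1) forces $\phi_i^x=0$ for $i\ge2$, and it forces $\phi_1^x(x,t)$ to be a nonnegative multiple of $n(x)$. If a $C^1$ field had $\phi_1^x\ne0$ somewhere, then $n=\phi_1^x/|\phi_1^x|$ would be $C^1$ nearby. Hence $\phi^x=0$ and $\mathcal E(\mathbf 1_u)=0$ for all $u$, whereas $E(u)>0$ for a suitable affine $u$.

## 4. Conclusion

Under (F) and (G), exactness of the channelwise lifting reduces to a statement at one point. Near that point, $f+g$ has almost touching minorants of the form $\ell(p)+\alpha-M|t-s|^2$. These split into a sum over the channels, even when $f$ and $g$ do not. Since the constraint is convex and pointwise in $x$, cut-off functions turn this pointwise statement into equality of the energies.
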